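# Auditing a Rulebook, or No Polynomial Slack Makes DNF Size Easy to Test

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the number of terms of a DNF formula can be estimated from queries. Parnas, Ron and Samorodnitsky suggested that polylog($\ell$) queries might suffice for testing $\ell$-term monotone DNF if the tester only has to reject functions that are far from having $\ell^c$ terms, for some constant $c$. We show that for general DNF no constant $c$ achieves this. For every $c$ and every $\epsilon<1/2$, distinguishing $\ell$-term DNF from functions that are $\epsilon$-far from every $\ell^c$-term DNF requires $2^{(\log \ell)^{\Omega(1)}}$ queries. The bound holds under the uniform distribution, for adaptive algorithms with two-sided error and unlimited running time. It remains superpolylogarithmic when $c$ grows as a small power of $\log\log\ell$.

## 1 Introduction

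A ministry states that it awards permits according to a rulebook with $\ell$ clauses. Each clause lists some conditions, and an application succeeds if it meets all the conditions of some clause. An auditor may not read the book, but may submit invented applications and observe the decisions. She is prepared to be very lenient. She will object only if even a rulebook with $\ell^{100}$ clauses could not account for 51 percent of the decisions. Does this leniency make her job easy?

In the language of property testing, she has query access to $f:\{0,1\}^n\to\{0,1\}$. She must accept if $f$ is an $\ell$-term DNF, and reject if $f$ is $\epsilon$-far from every DNF with $\ell^c$ terms. Parnas, Ron and Samorodnitsky [PRS01] proposed this relaxation for monotone DNF, and asked whether it allows a polylogarithmic dependence on $\ell$. They also asked about testing general DNF. General DNF are now known to be testable with $\tilde O(\ell/\epsilon)$ queries [Bsh20], and we ask what the relaxation can do for them.

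There are reasons to expect an exponential saving. The relaxed task only asks for $\log \ell$ up to a constant factor. Up to approximation, this is the *width* of the formula [LWZ20], and width looks like a local quantity: one could take a random satisfying assignment and look for a short term that explains it. Moreover, for decision trees a relaxation of this kind does give a polylogarithmic tester [BLT22]. We show that for DNF, no polynomial slack gives such a tester.

### 1.1 Our Results

Fix any $0<\epsilon<1/2$. Theorem 1 and its proof give the following.

- For every constant $c$, distinguishing $\ell$-term DNF from functions that are $\epsilon$-far from all $\ell^c$-term DNF requires $2^{(\log\ell)^{\Omega(1)}}$ queries.
- There is a constant $\alpha>0$ such that polylog($\ell$) queries do not suffice even when $\ell^c$ is replaced by $\ell^{(\log\log\ell)^{\alpha}}$.
- For every constant $c$, distinguishing DNF of width $k$ from functions that are $\epsilon$-far from all DNF of width $ck$ requires $2^{k^{\Omega(1)}}$ queries.

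The functions to be rejected are even far from all decision lists of the stated size or width. Our formulas use negations in an essential way, so we do not settle the monotone form of the question.

**Techniques.** We first hide a small saving in width. We construct a random function $g$ on $m$ bits that is a DNF of width $k$. With $2^{\Omega(m)}$ queries it cannot be told apart from a random function for which terms of width $(1+\gamma)k$ necessarily cover many zeros. Here $\gamma$ is a small positive constant.

Most of the work lies in amplifying $1+\gamma$ to an arbitrary factor. The natural approach is to compose $g$ with itself, but two difficulties arise. An approximating DNF may read a little of every copy of $g$ while certifying none, and may arrange for the errors of its terms to overlap. Also, since each level gains only a factor of $1+\gamma$, a composition theorem that loses even a factor of two is useless.

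We therefore surround $g$ by a small AND-OR formula, which converts the weak property of $g$ into an almost lossless composition theorem. The analysis charges a price for each literal in the *first* term that an input satisfies. If that term supports a rare event by inadequate evidence, then the same evidence appears on many more inputs, and their first terms must pay as well.

### 1.2 Related Work

**Testing DNF.** Following [PRS01], testers for general $\ell$-term DNF were given in [DLM+07, CGM11, Bsh20], and for relative error in [CPPS26]. The published lower bounds that we know for the uniform distribution are at most logarithmic in $\ell$ [DLM+07, CGM11, BBM12], and are stated for the problem without slack.

**Testing with slack.** Kearns and Ron [KR00] studied testers that compare a class with a larger one. The closest algorithmic result is that of Blanc, Lange and Tan [BLT22]. They distinguish decision trees of size $\ell$ from functions far from trees of size $\ell^{O(\log^2\ell/\epsilon^3)}$, using $\mathrm{poly}(\log\ell,1/\epsilon)\cdot\log n$ queries. They ask which other properties admit such savings. Koch, Strassle and Tan [KST23] prove conditional lower bounds on the running time of distribution-free learners and testers. Our bound is unconditional and concerns queries.

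**Borrowed tools.** Covering the surface of a Hamming ball by subcubes that pass through its interior is an idea of Blais and Tan [BT15]. We apply it to the syndromes of a low-density parity-check code [Gal62]. We also use tribes [BL85] and decision lists [Riv87]. The first satisfied term is the central object in [LWZ20]. Our pairings are random projections that preserve the input distribution, in the spirit of [RST15]. Composing with parities to pass from width to size is standard; see for example [KST23].

### 1.3 Organization

Section 2 introduces prices and pairings. Section 3 states two lemmas and derives the lower bound from them. The lemmas are proved in Sections 4 and 5.

## 2 Preliminaries

We identify a term $T$ with the set of points that satisfy it, and write $|T|$ for its number of literals. The *empty term* has no literals and is always satisfied. A *certificate* for $h$ at $x$ is a term that contains $x$ and on which $h$ is constant. The function $F\circ h$ applies $F$ to the values of $h$ on disjoint blocks of variables. Under the distribution $\mu_z$, the bits are independent and each is **zero** with probability $z$.

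**Definition 1 (Relaxed testers)** *An $(\ell,\ell',\epsilon)$-tester is a randomized algorithm with query access to $f$. It accepts with probability at least $2/3$ if $f$ is a DNF with at most $\ell$ terms. It rejects with probability at least $2/3$ if every DNF with at most $\ell'$ terms disagrees with $f$ on more than an $\epsilon$ fraction of the inputs.*

**Definition 2 (Lists, prices and profit)** *A* list $\mathcal L$ *is a sequence of terms that ends with the empty term, where each term is labeled by a bit. We denote by $\mathcal L(x)$ the first term that $x$ satisfies. The output on $x$ is the label of that term.*

*Given positive* prices *$v=(v_0,v_1)$, the cost $|T|_v$ of a term is $v_0$ times the number of variables it fixes to $0$, plus $v_1$ times the number it fixes to $1$. The* profit *of $F$, under a given input distribution, is*
$$\Gamma_v(F)=\max_{\mathcal L}\Big(\Pr_x[\mathcal L\text{ outputs }F(x)]-\mathbf E_x|\mathcal L(x)|_v\Big).$$
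*We write $\Gamma_\lambda$ when both prices equal $\lambda$.*

Lowering the prices cannot decrease the profit. A DNF is a list, so a DNF of width $w$ agrees with $F$ with probability at most $\Gamma_\lambda(F)+\lambda w$.

**Definition 3 (Pairings and lifting)** *Fix a distribution on the inputs of $h$. A* pairing *for $h$ is a random pair $(x^0,x^1)$ in which $x^b$ is distributed as an input conditioned on $h=b$. Each point is called the* partner *of the other.*

*Let $b$ be an independent bit distributed as the output of $h$. We say that $h$* lifts $v$ to $v'$ with error $e$ *if it has a pairing such that every list $\mathcal L$ on its variables satisfies*
$$\mathbf E\big[v'_b\cdot\mathbf 1[x^{1-b}\notin\mathcal L(x^b)]\big]\le \mathbf E|\mathcal L(x^b)|_v+e. \tag{1}$$
*If no error is mentioned, then $e=0$.*

**Claim 1** *If $h$ lifts $v$ to $v'$ with error $e$, and $F$ has $s$ inputs, then $\Gamma_v(F\circ h)\le\Gamma_{v'}(F)+se$. Here the inputs of $F$ are independent and distributed as the output of $h$.*

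**Proof:** Draw independent pairs $\omega=(x_i^0,x_i^1)_{i\le s}$, and let $\omega(u)=(x_1^{u_1},\dots,x_s^{u_s})$. For random $u$, the point $\omega(u)$ is a random input of $F\circ h$, and its value is $F(u)$.

The preimage of a term under $\omega$ is a term or the empty set. Hence a list $\mathcal L$ pulls back to a list $\mathcal L_\omega$, with the same probability of agreement on average over $\omega$. The term $\mathcal L_\omega(u)$ fixes $u_i$ exactly when $\mathcal L(\omega(u))$ excludes the partner in block $i$.

Once the other blocks are fixed, the terms that they satisfy form a list on block $i$. Applying (1) to these lists and summing over $i$ gives $\mathbf E|\mathcal L_\omega(u)|_{v'}\le\mathbf E|\mathcal L(\omega(u))|_v+se$. ■

We now fix several absolute constants. For a large integer $C$, let $\mathrm{Tr}$ be the function of a $C\times C$ array of bits that equals 1 when some row is all ones. Choose a dyadic rational $z$ such that $q=\Pr_{\mu_z}[\mathrm{Tr}=1]$ lies in $[0.499,0.501]$. Then $0.499\le C(1-z)^C\le0.7$, and hence $0.9\le zC\le\ln(3C)$. Set
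$$\delta=10^{-3},\qquad \rho=\frac{\delta}{400zC},\qquad\gamma=\frac\rho{10},\qquad\nu=\frac\rho{100}.$$
Since $\gamma=\Omega(1/\log C)$ and $z=O((\log C)/C)$, we may fix $C$ so large that $z\le\gamma/100$. This gives
$$(1-15z)^2(1+\gamma)\ge1+\gamma/2. \tag{2}$$
From now on $\mu=\mu_z$, and this is the input distribution unless we say otherwise.

**Claim 2** *The function $\mathrm{Tr}$ has the following properties.*

1. *Every input has a certificate with $C$ literals. A term with fewer than $C$ literals is consistent with both values of $\mathrm{Tr}$.*
2. *There is a pairing such that, conditioned on any value of either point, each variable differs in the partner with probability at most $2z$.*

**Proof:** A certificate consists of an all-ones row, or of one zero in each row. A term with fewer than $C$ literals misses some row entirely, and fixes no row entirely. This proves the first item.

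For the second, draw $x^1$, and obtain $x^0$ by resampling each all-ones row conditioned on its not being all ones. Then $x^0$ has the required distribution and is independent of the set of resampled rows. Given $x^1$, a variable changes with probability at most $z/(1-(1-z)^C)\le2z$. Given $x^0$, its row was resampled with probability $(1-z)^C/q\le 2z$. ■

## 3 The Lower Bound

**Theorem 1** *For every $0<\epsilon<1/2$ there is a constant $\kappa$ such that the following holds for all sufficiently large $\ell$ and all $2\le c\le(\log\log\ell)^{1/(2\kappa)}$. Every $(\ell,\ell^c,\epsilon)$-tester makes at least*
$$2^{(\log\ell)^{1/c^{\kappa}}}$$
*queries. This holds already for functions of at most $\log^2\ell$ variables.*

The proof rests on two lemmas. The first hides a small saving in width.

**Lemma 3** *There are a constant $\theta>0$ and an integer $\Delta$ with the following property. For every large $m$ divisible by $10\Delta$, there are numbers $k\in[m/2,m]$ and $p\ge\theta$, and distributions $\mathcal D_{\rm yes},\mathcal D_{\rm no}$ over functions $g:\{0,1\}^m\to\{0,1\}$, such that:*

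1. *Every $g$ in the support of $\mathcal D_{\rm yes}$ is a DNF of width $k$.*
2. *An algorithm making $2^{\theta m}$ queries distinguishes the two distributions with advantage $o(1)$.*
3. *With probability $1-o(1)$, a function $g\sim\mathcal D_{\rm no}$ is* leaky. *This means that, for $G=g\circ\mathrm{Tr}$, there is a function $\psi:G^{-1}(1)\to[0,Cm]$ such that:*

   (a) $|\Pr[G=1]-p|\le2^{-m/3}$.

   (b) $\mathbf E[\psi\mid G=1]\ge(1+2\gamma)Ck$.

   (c) *Let $U$ be the union of any family of terms. Let $A$ be the set of $x\in G^{-1}(1)$ that satisfy a term $T$ of the family with $|T|<\psi(x)$. Then $\mu(U\cap G^{-1}(0))\ge\theta\mu(A)$.*

The second lemma makes this saving composable.

**Lemma 4** *There is a constant $B\ge1$ such that the following holds for $m,k,p$ as above and every integer $t\in[m,2^{m/20}]$. There are a number $W$ and a circuit $h$ with oracle gates for $g$. The circuit does not depend on $g$. It has between $W$ and $t^B$ inputs, and fewer oracle gates than inputs. Moreover:*

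1. *If $g$ is a DNF of width $k$, then every input of $h$ has a certificate with at most $W$ literals.*
2. *Suppose that $g$ is leaky, that $v_0\le v_1\le2v_0$, and that $Wv_1\le2$. Then every $F$ with $s$ inputs satisfies*
$$\Gamma_v(F\circ h)\le\Gamma_{v'}(F)+s^2/t,\qquad\text{where } v'=(1-15z)W\cdot\big(v_1,\,(1+\gamma)v_0\big).$$

One application gains a factor of $1+\gamma$ in one of the two prices. Two applications gain it in both.

**Proof of Theorem 1:** Let $\xi=(1/2-\epsilon)/4$, and let $D$ be the number of binary digits of $z$. Let $d$ be the least integer with $(1+\gamma/2)^d\ge8Dc/\xi$, and put $K=3B+1$. Since $d=O_\epsilon(\log c)$, we can choose $\kappa$ so that $4K^{2d}\le c^\kappa$ for all $c\ge2$.

Let $m$ be the largest multiple of $10\Delta$ with $m^{K^{2d}}\le\sqrt{\log\ell}$. Writing $y=(\log\ell)^{1/c^\kappa}$, we have
$$m\ge y^2/2,\qquad y\ge2^{\sqrt{\log\log\ell}}. \tag{3}$$

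*The construction.* Let $F_0$ be the parity of a constant number of bits, chosen so that under $\mu$ each value has probability at most $(1+\xi)/2$. For $1\le i\le2d$, let $h_i$ and $W_i$ be given by Lemma 4 with $t_i=m^{3K^{i-1}}$. This is allowed, since $t_i\le\sqrt{\log\ell}\le2^{m/20}$ by (3).

Set $F_i=F_{i-1}\circ h_i$, using the same $g$ everywhere. By induction, $F_i$ has at most $m^{K^i}$ inputs. Let $s\le\sqrt{\log\ell}$ be the number of inputs of $F_{2d}$, and let $P=\prod_iW_i\le s$.

Finally, put $b=\lfloor(\log\ell)/(2DP)\rfloor\ge(\log\ell)/(4DP)$. Let $\chi$ be a function of $D$ disjoint parities, each of $b$ bits, that is zero with probability exactly $z$ on uniform inputs. The tested function is
$$f=F_{2d}\circ\chi,$$
under the uniform distribution. It has $sDb\le\log^2\ell$ variables.

*Suppose that $g$ is a DNF of width $k$.* Certificates compose, so $F_{2d}$ is a DNF of width at most $s_0P$, where $s_0$ is the number of inputs of $F_0$. To absorb this constant, we take $D$ above to be $s_0$ times the number of binary digits of $z$, and let $\chi$ depend on only $D/s_0$ of its parities. Each literal of $F_{2d}$ then becomes a DNF on $Db/s_0$ variables. Since $F_{2d}$ has at most $3^s$ terms, $f$ is a DNF of width at most $DbP\le\frac12\log\ell$, with at most $3^s2^{DbP}\le\ell$ terms.

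*Suppose that $g$ is leaky.* Define
$$\lambda_i=\frac{(1+\gamma/2)^{-i}}{W_1\cdots W_{2i}}.$$
Apply Lemma 4 to $h_{2i}$ with prices $(\lambda_i,\lambda_i)$. The resulting prices are $(1-15z)W_{2i}\lambda_i\cdot(1,1+\gamma)$, and they satisfy the hypotheses of the lemma for $h_{2i-1}$. After this second application, both prices are at least $\lambda_{i-1}$, by (2). The error incurred for $h_j$ is at most $m^{-K^{j-1}}$. Therefore
$$\Gamma_{\lambda_d}(F_{2d})\le\Gamma_1(F_0)+2/m.$$
At price 1, an input contributes positively only if its first term is empty, and all such inputs receive the same label. So $\Gamma_1(F_0)\le(1+\xi)/2$.

Next, $\chi$ lifts $(\lambda_d/b,\lambda_d/b)$ to $(\lambda_d,\lambda_d)$. To form a pairing, choose a random position in each parity, and give all other positions common uniform values. Use the chosen positions to realize vectors of parities drawn conditioned on $\chi=0$ and on $\chi=1$. Given either point, the chosen positions are uniform, so the partner violates each literal with probability at most $1/b$. Claim 1 now gives $\Gamma_{\lambda_d/b}(f)\le1/2+\xi$.

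Consider a DNF, or any list, with at most $\ell^c$ terms. Deleting the terms with more than $2c\log\ell$ literals changes it on at most an $\ell^{-c}\le\xi$ fraction of the inputs. Its agreement with $f$ is therefore at most
$$\frac12+2\xi+2c\log\ell\cdot\frac{\lambda_d}{b}\le\frac12+2\xi+\frac{8Dc}{(1+\gamma/2)^{d}}\le\frac12+3\xi<1-\epsilon.$$

*The reduction.* A query to $f$ can be answered with at most $s$ queries to $g$. A tester making $2^y$ queries would thus distinguish $\mathcal D_{\rm yes}$ from $\mathcal D_{\rm no}$ with advantage $1/3-o(1)$, using $2^y\sqrt{\log\ell}$ queries. By (3) this is less than $2^{\theta m}$, contradicting Lemma 3. ■

The statement about width in Section 1.1 follows from the same two distributions, by taking $\log\ell$ to be the given width.

## 4 Hiding Narrow Terms

In this section we prove Lemma 3. The two distributions agree outside a set $E$. In $\mathcal D_{\rm no}$ the values on $E$ are independent. In $\mathcal D_{\rm yes}$ they are determined by random subcubes, each of which meets $E$ only in points that are far apart.

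### 4.1 The Construction

Let $\Delta=\lceil10/\nu^2\rceil$, $N=m/\Delta$ and $r=N/10$. Given maps $\phi_1,\phi_2,\phi_3:[m]\to[N]$, the *syndrome* of $u\in\{0,1\}^m$ is the triple of vectors $\sigma_j(u)\in\{0,1\}^N$ defined by
$$\sigma_j(u)_a=\bigoplus_{i:\,\phi_j(i)=a}u_i.$$
For a triple $R=(R_1,R_2,R_3)$ of subsets of $[N]$, let $I(R)=\{i:\phi_j(i)\in R_j\text{ for all }j\}$.

**Claim 5** *For some constant $\alpha>0$ and all large $m$, the maps can be chosen so that:*

1. *Distinct points with the same syndrome differ in at least $\alpha m$ coordinates.*
2. *If every $|R_j|$ is $r-1$ or $r$, then $(\delta-\nu)m\le|I(R)|\le(\delta+\nu)m$.*
3. *Every set $\phi_j^{-1}(a)$ has size at most $\sqrt m$.*

**Proof:** Choose the maps uniformly at random. A vector of weight $i$ has $\sigma_j=0$ only if its support splits into pairs that collide under $\phi_j$. This has probability at most $(i/N)^{i/2}$. The expected number of vectors of weight $i$ with zero syndrome is therefore at most
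$$\binom mi(i/N)^{3i/2}\le\big(e\Delta\sqrt{i/N}\big)^i.$$
The sum over $1\le i\le N/(2e\Delta)^2$ is $o(1)$, which gives the first item.

In the second item, $|I(R)|$ is binomial with mean $(\delta-o(1))m$. By Hoeffding's inequality and a union bound, the item fails with probability at most $2^{3N}\cdot2e^{-\nu^2m/2}=o(1)$. The third fails with probability at most $N\Delta^{\lceil\sqrt m\rceil}/\lceil\sqrt m\rceil!=o(1)$. ■

A *center* is a triple $(c_1,c_2,c_3)$ of vectors in $\{0,1\}^N$. Relative to a center, a point $u$ determines the sets $R_j=\mathrm{supp}(\sigma_j(u)\oplus c_j)$. The point lies in the *ball* of the center if all $|R_j|\le r$. It lies on the *surface* if all $|R_j|=r$. The rest of the ball is its *interior*.

We fix a sequence of centers in Section 4.3. Let $E$ consist of the points that lie in exactly one ball, and on its surface. Let $H$ consist of all other points in the union of the balls. Membership in $E$ and in $H$ depends only on the syndrome. For a point $u$ in exactly one ball, write $I(u)=I(R)$.

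We use the following observation repeatedly. Suppose the sets of $u$ are contained in $R_1',R_2',R_3'$. Then they remain so after any change to the coordinates in $I(R')$. In particular, changing a surface point within $I(R)$ either keeps its syndrome or moves it to the interior.

Set $k=\lceil(1-\delta+2\nu)m\rceil$. A *candidate* is a subcube obtained from some $u\in E$ by freeing $m-k$ coordinates of $I(u)$. Its *weight* is $1/\binom{|I(u)|}{m-k}$. By the observation, a candidate is contained in $E\cup H$, and all its points in $E$ have the same syndrome. Thus the weight is well defined, and the candidates through any point of $E$ have total weight 1.

**Definition 4 (The two distributions)** *In both distributions, $g=1$ on $H$ and $g=0$ outside $E\cup H$.*

- *In $\mathcal D_{\rm no}$, the values on $E$ are independent uniform bits.*
- *In $\mathcal D_{\rm yes}$, each candidate is selected independently, with probability $1-2^{-\text{weight}}$. A point of $E$ has value 1 if and only if it lies in a selected candidate.*

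### 4.2 Analysis of the Yes Distribution

**Proof of Items 1 and 2 of Lemma 3:** The set $g^{-1}(1)$ is the union of $H$ and the selected candidates, which have width $k$. It remains to cover $H$.

If $u$ is interior to a ball, enlarge its sets to sets $R'_j$ of sizes $r-1$ or $r$, with at least one of size $r-1$. Freeing $I(R')$ gives a subcube inside the interior. Any other point of $H$ lies on two surfaces. Freeing $I(R)$ for one of them gives only interior points and points with the same syndrome, all of which lie in $H$. In both cases the dimension is at least $(\delta-\nu)m\ge m-k$. This proves Item 1.

Two points of $E$ in a common candidate differ in at least $\alpha m$ coordinates, all of which must be free. So the candidates that contain both points have total weight at most
$$\Big(\frac{\delta-2\nu}{\delta-\nu}\Big)^{\alpha m}\le\varphi,\qquad\text{where }\varphi=(1-\nu)^{\alpha m}.$$

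Fix $Q\le\varphi^{-1/3}$ points of $E$. With probability at least $1-Q^2\varphi$, no candidate containing two of them is selected. Conditioned on this, their values are independent, and each is zero with probability between $1/2$ and $2^{Q\varphi}/2\le(1+Q\varphi)/2$. Every sequence of values therefore has probability at least $(1-2Q^2\varphi)2^{-Q}$.

It follows that each leaf of a decision tree of depth $Q$ is reached under $\mathcal D_{\rm yes}$ with at least $1-o(1)$ times its probability under $\mathcal D_{\rm no}$. This proves Item 2, for a small enough $\theta$. ■

### 4.3 Analysis of the No Distribution

An input $x$ of $G$ consists of $m$ blocks. Let $u\in\{0,1\}^m$ be the vector of their $\mathrm{Tr}$ values. Its bits are independent and equal 1 with probability $q$. All probabilities over $u$ refer to this distribution.

Fix a constant integer $\tau$ with $3\cdot9^{-\tau}\le\nu$. A point $u$ in a ball is *regular* if all $|R_j|>r-\tau$ for that ball, and for every other center some $|R_j|$ exceeds $r+\tau$. Define $\psi(x)=\psi(u)$ by
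$$\psi(u)=\begin{cases}(1-\delta-2\nu+\rho)\,Cm&\text{if $u$ is regular and }u\in E,\\(1-\delta-2\nu)\,Cm&\text{if $u$ is regular and }u\in H,\\0&\text{otherwise.}\end{cases}$$

**Claim 6** *The centers and $p$ can be chosen so that (a) and (b) hold with probability $1-o(1)$.*

**Proof:** For a fixed $u$ and a uniform center, let $\beta$ be the probability that all $|R_j|\le r$. Let $\beta^+$ be the probability that all $|R_j|\le r+\tau$. Then $\beta^+=o(1)$ and $\beta^+\le10^{3\tau}\beta$. Take $J=\lfloor\nu/\beta^+\rfloor$ independent uniform centers, so that $J\beta=\Omega(1)$.

For $i\le r$ we have $\binom N{i-1}\le\frac19\binom Ni$. Hence a fixed $u$:

- lies in a ball with probability at most $J\beta$;
- lies in a ball and is not regular with probability at most $2\nu J\beta$;
- is a regular point of $E$ with probability at least $(8/9)^3(1-\nu)J\beta\ge0.68J\beta$.

Let $X(u)=(\psi(u)-(1+2\gamma)Ck)/(Cm)$. Then $|X|\le1$ everywhere. On regular points of $H$ we have $X\ge-5\nu-2\gamma=-\rho/4$, and on regular points of $E$ we have $X\ge\rho-\rho/4$.

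Let $\bar g$ be the expectation of $g\sim\mathcal D_{\rm no}$, which is 1 on $H$ and $1/2$ on $E$. On average over the centers,
$$\mathbf E_u[\bar gX]\ge J\beta\,(0.34\rho-0.25\rho-2\nu)=0.07\rho J\beta.$$
Fix centers that attain this bound, and set $p=\mathbf E_u\bar g\ge0.07\rho J\beta=\Omega(1)$.

Each $u$ has probability at most $0.501^m$. By Hoeffding's inequality, with probability $1-o(1)$ both $\mathbf E_ug$ and $\mathbf E_u[gX]$ are within $2^{-m/3}$ of their expectations. The first estimate is (a). The second gives $\mathbf E_u[gX]\ge0$, which is (b). ■

Partition $E$ into *classes*. Two points are in the same class if they have the same syndrome and agree outside their common set $I$. A *slice* is a nonempty subset of a class obtained by fixing at most $|I|/50$ coordinates of $I$.

**Claim 7** *With probability $1-o(1)$, the zeros of $g$ carry at least a third of the probability of every union of slices.*

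**Proof:** The classes are disjoint, so it suffices to treat each one separately. A class is an affine subspace of $\{0,1\}^I$ of codimension at most $3N$. So each slice has at least $2^{0.98|I|-3N}\ge2^{0.9|I|}$ points. Within a class, the probabilities of points differ by a factor of at most $2^{0.01|I|}$. By Hoeffding's inequality, a given union fails with probability at most $\exp(-2^{0.89|I|}/18)$.

A class has at most $\sum_{i\le|I|/50}\binom{|I|}i2^i\le2^{0.17|I|}$ slices, and hence at most $2^{2^{0.17|I|}}$ unions. There are at most $2^m$ classes, and $|I|\ge\delta m/2$. A union bound completes the proof. ■

**Proof of Item 3 of Lemma 3:** It remains to derive (c) from the conclusion of Claim 7. For each $x\in A$, fix a term $T\ni x$ of the family with $|T|<\psi(x)$. Note that $u$ is regular. Call a block *open* if $T$ has fewer than $C$ literals in it. Let $A_1$ contain those $x$ with at least $\nu m$ open blocks outside $I(u)$, and let $A_2=A\setminus A_1$.

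*The set $A_1$.* For some $j$, at least $\nu m/3$ open blocks $i$ have $\phi_j(i)\notin R_j$. By Item 3 of Claim 5, there are $\Omega(m^\tau)$ ways to choose $\tau$ of them with distinct values of $\phi_j$.

Flipping these $\tau$ bits of $u$ increases $|R_j|$ by $\tau$. By regularity, the result lies outside all the balls. By Claim 2, the flips can be realized without leaving $T$. Thus $x$ has $\Omega(m^\tau)$ neighbors in $U\cap G^{-1}(0)$, where two points are neighbors if they differ in exactly $\tau$ blocks.

Every point has at most $(2^{C^2}m)^\tau$ neighbors, and the probabilities of neighbors differ by a factor of at most $z^{-C^2\tau}$. Double counting gives $\mu(U\cap G^{-1}(0))=\Omega(\mu(A_1))$.

*The set $A_2$.* Since $|I(u)|\le(\delta+\nu)m$, the term $T$ has at least $(1-\delta-2\nu)Cm$ literals in blocks outside $I(u)$. Hence $u\in E$, and $T$ has fewer than $\rho Cm$ literals in the blocks of $I(u)$.

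Generate $x$ as $\omega(u)$, as in Claim 1, using the pairing of Claim 2 in every block. Given $x$, the expected number of blocks of $I(u)$ in which $T$ excludes the partner is at most
$$2z\rho Cm=\delta m/200\le|I(u)|/100.$$
With probability at least $1/2$, there are at most $|I(u)|/50$ such blocks. Fixing them defines a slice that contains $u$ and that $\omega$ maps into $T$.

Let $Y_\omega$ be the union of all slices that $\omega$ maps into $U$. We have shown that $\Pr_{\omega,u}[u\in Y_\omega]\ge\mu(A_2)/2$. Applying Claim 7 for each $\omega$ gives $\mu(U\cap G^{-1}(0))\ge\mu(A_2)/6$.

One of $A_1,A_2$ has at least half the measure of $A$. So (c) holds for a small enough constant $\theta$. ■

## 5 Amplifying the Gap

In this section we prove Lemma 4. Throughout, $m$ is sufficiently large, and hence so is $t$.

### 5.1 The Construction

Let $a=\lceil B_0\ln t\rceil$ for a sufficiently large constant $B_0$, and let $w=aCk$. Then $z^a\le t^{-4}$ and $w\le t^2$. We use three layers, with disjoint variables for distinct gates of a layer.

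- A *unit* consists of $a$ copies of $G$ and a *key* of $a$ further bits. The key *passes* if all its bits are zero. The unit has value 1 if its key passes and all its copies of $G$ have value 1.
- A *cell* is the OR of $M=wL$ units.
- The function $h_0$ is the AND of $L$ cells.

To choose $L$, put $\bar\pi=z^ap^a$ and
$$\zeta(L)=1-\big(1-(1-\bar\pi)^{wL}\big)^L.$$
We have $\zeta>z$ at $L_0=\lceil1/(\bar\pi w)\rceil\ge t^2$, and $\zeta<z$ at $\lfloor\bar\pi^{-2}\rfloor$. Let $L$ be the least integer above $L_0$ with $\zeta(L)\le z$.

The function $y\mapsto1-(1-y)^{L-1}$ is concave and vanishes at zero. Hence $\zeta(L)\ge(1-\bar\pi w)\zeta(L-1)\ge z-t^{-2}$. In particular $L(1-\bar\pi)^M\ge z/2$, which gives $M\bar\pi=O(\log t)$. All these parameters are independent of $g$, and the number of inputs is $t^{O(1)}$.

Suppose that $g$ is leaky. Let $\pi$ be the probability that a unit is 1, let $\eta=(1-\pi)^M$ be the probability that a cell is 0, and let $z'=\Pr[h_0=0]$. By (a), $\eta$ differs from $(1-\bar\pi)^M$ by a factor of $1\pm O(2^{-m/3}\log^2t)$. Using also $(1-\eta)^L\le1/(1+L\eta)$, we obtain
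$$|z'-z|\le\frac2{t^2},\qquad L\eta\le\frac{z'}{1-z'}\le2z,\qquad\eta\le t^{-2},\qquad M\pi=O(\log t). \tag{4}$$

One modification is needed to obtain short certificates on *every* input. Divide the units of each cell into groups of $t^3$, with at most one smaller group. A cell *overflows* if at least $m$ keys pass in one of its groups. Define $h$ in the same way as $h_0$, except that a cell that overflows has value 1. A given group causes an overflow with probability at most $(t^3z^a)^m\le t^{-m}$. Therefore
$$\Pr[h\ne h_0]\le t^{-2}. \tag{5}$$
Set $W=(1+z)M$.

**Proof of Item 1 of Lemma 4:** The ones of $G$ have certificates with $Ck$ literals, and its zeros have certificates with $Cm$ literals.

A cell with value 1 is certified either by a unit, using $w+a$ literals, or by $m$ passing keys, using $ma\le w$ literals. So $h=1$ is certified by at most $L(w+a)\le W$ literals.

If $h=0$, choose a cell with value 0. From each key that does not pass, take one bit that equals 1. This certifies that those units are 0 and that the cell does not overflow. For each remaining unit, certify one copy of $G$ with value 0. The total is at most $M+\lceil M/t^3\rceil Cm^2\le W$, since $M\ge1/\bar\pi\ge t^4$. ■

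### 5.2 Many Copies of a Leaky Function

From now on $g$ is leaky. We first show that the leakage multiplies across copies. Call $x\in(G^{-1}(1))^a$ *typical* if $\sum_i\psi(x_i)\ge(1+1.5\gamma)w$.

**Claim 8** *A random point of $(G^{-1}(1))^a$ is typical with probability at least $1-t^{-4}$. Moreover, let $U$ be the union of any family of terms on $a$ copies of $G$. Let $A$ be the set of typical points that satisfy a term of the family with fewer than $(1+\gamma)w$ literals. Then $\mu(A)\le t^{-4}\mu(U)$.*

**Proof:** By (b) and Hoeffding's inequality, a point fails to be typical with probability at most $e^{-\gamma^2a/8}\le t^{-4}$.

For a term $T$ on one copy, let $S_T(x)$ be the indicator that $x\in T$, $G(x)=1$ and $|T|<\psi(x)$. Put $\Phi_T=G\cdot\mathbf 1_T+\theta S_T$. For any family of terms with nonnegative weights $y_T$,
$$\mathbf E\max_Ty_T\mathbf 1_T\ \ge\ \mathbf E\max_Ty_T\Phi_T. \tag{6}$$
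To see this, apply (c) to the family $\{T:y_T>y\}$ and integrate over $y\ge0$. This gives
$$\mathbf E\big[(1-G)\max_T y_T\mathbf 1_T\big]\ge\theta\,\mathbf E\max_T y_TS_T.$$
Adding $\mathbf E[G\max_T y_T\mathbf 1_T]$ to both sides yields (6).

A term on $a$ copies is a product $T_1\times\dots\times T_a$. Apply (6) to one copy at a time, with the other copies fixed and their factors serving as the weights. We get
$$\mu(U)=\mathbf E\max_T\prod_i\mathbf 1_{T_i}(x_i)\ \ge\ \mathbf E\max_T\prod_i\Phi_{T_i}(x_i).$$

If $x\in A$ and $T$ is its short term, then $\sum_i(\psi(x_i)-|T_i|)>\gamma w/2$. Each summand is at most $Cm\le2Ck$, so at least $\gamma a/4$ of them are positive. The last product is then at least $(1+\theta)^{\gamma a/4}\ge t^4$. ■

### 5.3 Lifting the Prices

We treat the three layers in turn. In each proof, $\mathcal L$ is an arbitrary list on the inputs of one gate, and $\mathrm{cost}=\mathbf E|\mathcal L(x)|_v$.

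**Claim 9** *If $v_0\le v_1\le2v_0$, then a unit lifts $v$ to $(1-z)\cdot(v_1,(1+\gamma)wv_0)$ with error $2wv_0\pi t^{-4}$.*

**Proof:** For $b=0$ and $b=1$ independently, draw a key and a vector $u^b$ of the $am$ values of $\mathrm{Tr}$, conditioned on the unit having value $b$. Independently, draw pairs $\omega$ for the $am$ blocks as in Claim 2. Let $x^b$ consist of the key drawn for $b$, together with $\omega(u^b)$.

First condition on $x^0$, and let $T=\mathcal L(x^0)$. A literal that fixes a variable to 1 costs $v_1$. A literal that fixes a key bit to 0 is never violated by $x^1$. A literal that fixes any other variable to 0 is violated with probability at most $2z\le v_0/v_1$. By a union bound,
$$v_1\Pr[x^1\notin T\mid x^0]\le|T|_v.$$

Now consider the inputs $x$ on which the unit is 1. If $\mathcal L(x)$ is empty, it does not exclude the partner. If it has at least $(1+\gamma)w$ literals, then it costs at least $(1+\gamma)wv_0$. The inputs that are not typical have measure at most $\pi t^{-4}$.

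Let $A$ be the set of remaining inputs with value 1, and let $U$ be the union of the terms that precede the first empty term. Applying Claim 8 with the key fixed to zero gives $\mu(A)\le t^{-4}\mu(U)$. Every point of $U$ pays for at least one literal, so $v_0\mu(U)\le\mathrm{cost}$. Hence
$$(1+\gamma)wv_0\,\mu(A)\le2t^{-2}\,\mathrm{cost}\le z\cdot\mathrm{cost}.$$

With prices $(v_1,(1+\gamma)wv_0)$, the left side of (1) is thus at most $(1+z)\,\mathrm{cost}+2wv_0\pi t^{-4}$. Multiplying by $1-z$ proves the claim. ■

The OR layer needs a further argument. A typical nonzero input has about $M\pi$ ones. So a term that fixes only a small fraction of the variables to zero already excludes most partners of the all-zero input. We show that a list that uses such a term pays for it on other inputs.

**Claim 10** *Consider the OR of $M$ independent bits, each equal to 1 with probability $\pi$. If $v_1\ge wv_0/2$, then it lifts $v$ to $(1-11z)\cdot(Mv_0,v_1)$.*

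**Proof:** The pairing consists of the all-zero point $\mathbf 0$ and a random nonzero point. We bound the left side of (1) with prices $(Mv_0,v_1)$. A term that excludes $\mathbf 0$ fixes some variable to 1, and so costs at least $v_1$. Hence the nonzero inputs contribute at most their share of the cost.

Let $S=\mathcal L(\mathbf 0)$, and let $Z$ be the set of variables that it fixes. If $|Z|\ge(1-z)M$, then $Mv_0\le|S|_v/(1-z)$. The left side of (1) is then at most $\mathrm{cost}/(1-z)$.

Otherwise, $\Pr[S]\ge\eta^{1-z}$. Let $y$ be an unconditioned input, and obtain $y'$ from it by setting the variables of $Z$ to zero. Then $y'$ is distributed as an input conditioned on $S$, and is independent of the values of $y$ on $Z$. The term $T=\mathcal L(y')$ is either $S$ or an earlier term.

Suppose that $y\notin S$ and $y\in T$. Then $\mathcal L(y)$ strictly precedes $S$. It therefore excludes $\mathbf 0$ and costs at least $v_1$. This event has probability at most $\mathrm{cost}/v_1$.

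On the other hand, $y\notin T$ requires that a variable of $Z$ that $T$ fixes to zero equals 1 in $y$. Given $y'$, this has probability at most $\pi|T|_v/v_0$. Also $\mathbf E|T|_v\le\mathrm{cost}/\Pr[S]$. Together these give
$$\Pr[y\notin S]\le\Big(\frac1{v_1}+\frac{\pi}{v_0\,\eta^{1-z}}\Big)\mathrm{cost}.$$

Conditioning on $y\ne\mathbf 0$ at most doubles this probability. By (4), the contribution of $\mathbf 0$ to (1) is at most
$$2\eta Mv_0\Pr[y\notin S]\le\big(4L\eta+2M\pi\eta^{z}\big)\mathrm{cost}\le\big(8z+O(t^{-2z}\log t)\big)\mathrm{cost}\le9z\cdot\mathrm{cost}.$$
In both cases the left side of (1) is at most $(1+11z)\,\mathrm{cost}$, and the claim follows. ■

**Claim 11** *The AND of $L$ independent bits, each equal to 0 with probability $\eta$, lifts any $v$ to $(1-2z)\cdot(v_0,Lv_1)$.*

**Proof:** Pair the all-ones point with a random other point. A term that excludes the all-ones point costs at least $v_0$. The partner of the all-ones point violates each literal of its first term with probability $\eta/z'$. By (4), this is at most $1/(L(1-z'))\le1/(L(1-2z))$. A union bound completes the proof. ■

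**Proof of Item 2 of Lemma 4:** By (5), replacing $h$ by $h_0$ changes the profit by at most $s/t^2$. Apply Claim 1 three times, with Claims 9, 10 and 11. The hypothesis of Claim 10 holds because $v_1\le2v_0$. Since $M=wL$, the resulting prices are
$$(1-z)(1-11z)(1-2z)\,M\cdot\big(v_1,(1+\gamma)v_0\big),$$
which are at least $v'$.

Only the $sLM$ units incur an error. Their total error is
$$sLM\cdot2wv_0\pi t^{-4}=2s\,(Mv_0)(M\pi)\,t^{-4}\le s/t^2.$$

At this point the inputs of $F$ are distributed according to $\mu_{z'}$. By (4), this distribution is within total variation distance $2s/t^2$ of $\mu_z$. Both prices in $v'$ are at most 4, so the profit of a list on a single input lies in $[-4s,1]$. Passing to $\mu_z$ therefore changes the profit by at most $10s^2/t^2$. The three errors sum to less than $s^2/t$. ■

## Further Research

- Does the theorem hold for monotone DNF? Our argument relies on the selected candidates remaining hidden. In a monotone formula, a term can be exposed by turning off variables one at a time.
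- Our bound weakens as $c$ grows. Are $\ell^{\Omega(1)}$ queries necessary for every fixed $c$, or does a large $c$ permit $\ell^{o(1)}$ queries?
- Is there a polylogarithmic tester for DNF with slack $\ell^{\mathrm{polylog}(\ell)}$, as there is for decision trees?
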